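\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\var}{var}
\newcommand{\LL}{\mathbb{L}}

\title{On uniformly consistent tests in convex models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent AMS subject classification: 62F03, 62G10, 62G20.

\noindent Keywords: uniform consistency, goodness of fit tests, total variation, setwise convergence, rates of distinguishability.

\begin{abstract}
The alternatives are obtained from an arbitrary convex set of probability measures by deleting a shrinking neighbourhood of the hypothesis. The neighbourhood is taken in total variation or in any stronger distance, including all $\LL_p$-distances, $1\le p\le\infty$. The hypothesis is simple, or composite and uniformly integrable. We prove that uniformly consistent tests exist exactly when, for each radius, a finite partition of the sample space separates the alternatives from the hypothesis. The convex set need not be dominated, bounded or uniformly integrable, and the hypothesis need not be an internal point. Ermakov's compactness criterion follows in a corrected and extended form. The proof is quantitative. If a simple hypothesis can be tested at the total variation rate $n^{-b}$, $0<b<1$, then tests built from finite coverings by half-spaces attain the rate $n^{-b^2}$. The exponent $b^2$ is optimal.
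\end{abstract}

\section{Introduction}

A nonatomic distribution cannot be tested uniformly against all distributions at a given small $\LL_1$-distance from it (Le Cam \cite{le73}; see also Barron \cite{bar}). One therefore restricts the alternatives to a set $U$, usually convex, and deletes from $U$ a ball around the hypothesis. We determine when the radius of this ball can tend to zero.

For fixed sets of hypotheses and alternatives, the existence of uniformly consistent tests was studied by Berger \cite{ber}, Kraft \cite{kr}, Hoeffding and Wolfowitz \cite{hw}, and Le Cam and Schwartz \cite{les}. Larsson, Ramdas and Ruf \cite{lrr} have removed domination from the Kraft--Le Cam theorem by passing to finitely additive measures. Boeken et al.\ \cite{bo} give topological criteria for tests based on measurements of finite precision. For unrestricted tests and independent observations, the general criteria involve the $n$-fold products of the measures for all $n$.

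If both the hypothesis and the alternative are uniformly integrable, the products can be avoided. Tests then exist if and only if the two sets have disjoint closures in the topology of setwise convergence (\cite{les}; \cite[Theorem 4.1]{er17}). The obstacle to going further is noted after Theorem 4.5 in \cite{er17}: by an example of Peres \cite[8.10.116]{bog}, the map $P\mapsto P\otimes P$ is not setwise continuous.

For shrinking balls the closest results are due to Ermakov \cite{er21,er23,er23j}. Theorem 2.1 of \cite{er23} concerns a bounded convex set $U\subset\LL_p$, $2\le p<\infty$, with the hypothesis as an internal point. It states that suitable radii exist exactly when $U$ is relatively compact. In \cite{er23j} the compactness criterion is stated for $p>1$. Boundedness in $\LL_p$, $p>1$, implies uniform integrability, so these results stay within the setting just described. For orthosymmetric sets in the Gaussian sequence model, rates of testing are studied in \cite{jp,ln}.

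We give a criterion for every convex set of probability measures and every position of the hypothesis (Theorem \ref{t1}). The main step is to show that convexity and testability together force the alternatives to be nearly uniformly integrable outside a single half-space. This needs tests at a second, much smaller radius, and the criterion is false for one fixed radius (Theorem \ref{t5}).

We deduce the compactness criterion for all $1\le p\le\infty$, without boundedness (Theorem \ref{t2}). Here the hypothesis should be an internal point of the \emph{closure} of $U$. We show by an example that the formulation in \cite{er23} can fail when $U$ is not closed.

Finally, we prove a quantitative converse to the method of Le Cam \cite{le73,le86} and Birg\'e \cite{bir}, which builds tests by covering the alternatives with convex sets. In a convex model, arbitrary tests yield a covering that is at most polynomially less efficient (Theorem \ref{t3}). The exponents are exact for total variation and for $\LL_2$ (Theorem \ref{t4}).

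\section{Uniformly consistent sets}

\subsection{Hypothesis testing on a probability measure}

Let $\mathcal P$ be the set of probability measures on an arbitrary measurable space $(S,\mathfrak B)$. The observations $X_1,\dots,X_n$ are independent with law $P$, and $\hat P_n$ is their empirical measure. We write $Pg=\int g\,dP$ and
\[
\var(P,Q)=\sup_{A\in\mathfrak B}|P(A)-Q(A)|,\qquad
h^2(P,Q)=\int\bigl(\sqrt{dP}-\sqrt{dQ}\bigr)^2 .
\]
Thus $h^2\le2\var\le2$. The distance to a set is the infimum of the distances to its points. All partitions are finite and measurable. For a partition $\pi$ put
\[
|P-Q|_\pi=\sum_{A\in\pi}|P(A)-Q(A)|.
\]
These semidistances increase under refinement and generate the topology of setwise convergence.

Given $\mu\in\mathcal P$ and $M\ge1$, put
\[
T_M(P)=\sup_{A\in\mathfrak B}\bigl(P(A)-M\mu(A)\bigr).
\]
A nonempty set $\Theta\subset\mathcal P$ is \emph{uniformly integrable} if, for some $\mu$, we have $\sup_{Q\in\Theta}T_M(Q)\to0$ as $M\to\infty$. A simple hypothesis $\Theta=\{P_0\}$ has this property, and for it we always take $\mu=P_0$.

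Let $U\subset\mathcal P$. The distance from the hypothesis is measured by a function $d:U\to[0,\infty]$ satisfying the following condition.

\medskip
\noindent{\bf D.} For each $\eta>0$ there is $\rho>0$ such that $d(P)\le\rho$ implies $\var(P,\Theta)<\eta$.
\medskip

\noindent Examples are the distances to $\Theta$ in total variation, in the Hellinger metric and in $\LL_p(\mu)$, $1\le p\le\infty$, and the Kullback--Leibler divergence from $\Theta$. We test
\[
\mathbb H_0: P\in\Theta\qquad\text{against}\qquad
\mathbb H_n: P\in V(\rho_n),
\]
where $V(\rho)=\{P\in U:d(P)>\rho\}$.

A test is a measurable function $K_n:S^n\to[0,1]$. Its error probabilities are
\[
\alpha(K_n)=\sup_{Q\in\Theta}Q^nK_n,\qquad
\beta(K_n,V)=\sup_{P\in V}P^n(1-K_n),
\]
with $\beta(K_n,\emptyset)=0$. The sets $V(\rho_n)$ are called \emph{uniformly consistent} if, for some tests $K_n$,
\[
\limsup_{n\to\infty}\bigl(\alpha(K_n)+\beta(K_n,V(\rho_n))\bigr)<1 .
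\]

\begin{thm}\label{t1}
Let $U\subset\mathcal P$ be convex, let $\Theta$ be uniformly integrable, and assume {\rm D}. The following statements are equivalent.
\begin{itemize}
\item[i.] The sets $V(\rho_n)$ are uniformly consistent for some sequence $\rho_n\to0$.
\item[ii.] For each $\rho>0$ there are a partition $\pi$ and $\delta>0$ such that
\begin{equation}\label{sep}
|P-Q|_\pi\ge\delta\qquad\text{for all }P\in V(\rho),\ Q\in\Theta .
\end{equation}
\item[iii.] There are $\rho_n\to0$, partitions $\pi_n$ and $c_n>0$ such that the tests rejecting when $\inf_{Q\in\Theta}|\hat P_n-Q|_{\pi_n}>c_n$ satisfy $\alpha(K_n)+\beta(K_n,V(\rho_n))\to0$.
\end{itemize}
\end{thm}

The definition of uniform consistency in \cite[Theorem 2.1]{er23} is intermediate between \emph{i} and \emph{iii}, so the theorem applies to it too.

\subsection{Hypothesis testing on a density}\label{dens}

Let $\Theta=\{P_0\}$, $1\le p\le\infty$ and $\LL_p=\LL_p(P_0)$. We identify $P\ll P_0$ with $f=dP/dP_0-1$. Let $U\subset\LL_p$ be a convex set of such functions, let $\bar U$ be its closure in $\LL_p$, and take $d(P)=\|f\|_p$. Write $|f|_\pi=|P-P_0|_\pi$.

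Following \cite{er23}, zero is an \emph{internal point} of a convex set $W\ni0$ if each $f\in W$ has a negative multiple in $W$.

\begin{thm}\label{t2}
Let $1\le p\le\infty$.
\begin{itemize}
\item[i.] The sets $V(\rho_n)$ are uniformly consistent for some $\rho_n\to0$ if and only if for each $\rho>0$ there are $\pi$ and $\delta>0$ such that
\begin{equation}\label{pc}
f\in U,\quad |f|_\pi<\delta\quad\Longrightarrow\quad\|f\|_p\le\rho .
\end{equation}
\item[ii.] If zero is an internal point of $\bar U$, this condition holds if and only if $U$ is relatively compact in $\LL_p$.
\item[iii.] There is a convex set $U$, bounded in $\LL_\infty[0,1]$ and having zero as an internal point, which satisfies the condition in i for every $p$ and is relatively compact in no $\LL_p$.
\end{itemize}
\end{thm}

Part \emph{ii} covers closed sets with an internal zero, and centrally symmetric sets. For bounded $U$ and $p>1$, part \emph{i} also follows from \cite[Theorem 4.1]{er17}. That argument is not available for $p=1$.

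\subsection{Rates of distinguishability}

Let $\Theta=\{P_0\}$ and $P_0\in U$. Denote by $\nu(\rho)$ the least $n\ge1$ for which some test satisfies $\alpha(K_n)+\beta(K_n,V(\rho))\le1/2$.

A \emph{half-space} is a set $H=\{P\in\mathcal P:Pg\ge c\}$, where $g$ is a measurable function with finitely many values. It may be empty, and then its distance from any measure is infinite. Denote by $\Lambda(\rho)$ the least integer $t\ge1$ for which there are finitely many half-spaces with
\begin{equation}\label{cov}
V(\rho)\subset\bigcup_j H_j,\qquad
\sum_j\exp\{-t\,h^2(P_0,H_j)/2\}\le\frac12 .
\end{equation}
Both $\nu(\rho)$ and $\Lambda(\rho)$ may be infinite. The quantity $\Lambda(\rho)$ involves no product measures. It is finite exactly when \eqref{sep} holds for some $\pi$ and $\delta$.

We recall the theorem of Le Cam and Birg\'e (\cite{bir}; \cite[Chapter 16]{le86}). For a law $Q$ and a convex set $W$ of laws on a finite set, there is a test of $Q$ against $W$, based on $t$ observations, with sum of error probabilities at most $(1-h^2(Q,W)/2)^t$.

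Apply this to the values of the function $g$ defining $H_j$. Passing to these values does not decrease $h(P_0,H_j)$: on each level set of $g$ of positive $P_0$-measure we may replace the conditional law by that of $P_0$ without leaving $H_j$. The maximum of the resulting tests shows that
\[
\nu(\rho)\le\Lambda(\rho).
\]
The next theorem gives the converse bounds.

\begin{thm}\label{t3}
Let $U\ni P_0$ be convex, $0<\rho\le1$ and $n=\nu(\rho)<\infty$.
\begin{itemize}
\item[i.] Let $d(P)=\var(P,P_0)$ and $N=\nu(1/(16n))<\infty$. Then, with an absolute constant $C$,
\begin{equation}\label{tv}
\Lambda(\rho)\le C\bigl(N+n(\rho n+\log 2n)\log 2N\bigr).
\end{equation}
In particular, if $\nu(\rho)=O(\rho^{-a})$ as $\rho\to0$ for some $a>1$, then $\Lambda(\rho)=O(\rho^{-a^2})$.
\item[ii.] In the setting of subsection \ref{dens}, let $1<p\le\infty$ and $q=\min(p,2)$. Then, with $C_p$ depending only on $p$,
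\begin{equation}\label{lp}
\Lambda(\rho)\le C_p\,n(\rho^qn+\log 2n).
\end{equation}
In particular, if $\nu(\rho)=O(\rho^{-a})$ for some $a>q$, then $\Lambda(\rho)=O(\rho^{-(2a-q)})$.
\end{itemize}
\end{thm}

Thus, for each of these distances, a convex model admits a polynomial rate of distinguishability if and only if $\Lambda(\rho)$ grows at most polynomially in $1/\rho$.

\begin{thm}\label{t4}
\begin{itemize}
\item[i.] Let $d(P)=\var(P,P_0)$. For each $a>1$ there is a convex model on a standard Borel space with $\nu(\rho)=O(\rho^{-a})$ and $\Lambda(\rho)\ge c\rho^{-a^2}$ for some $c>0$ and all small $\rho$.
\item[ii.] Let $d(P)=\|f\|_2$. For each $a\ge5/2$ there is a convex model with $\nu(\rho)=O(\rho^{-a})$ and $\Lambda(\rho)\ge c\rho^{-(2a-2)}$ for some $c>0$ and all small $\rho$.
\end{itemize}
\end{thm}

We make no claim of optimality in \eqref{lp} for $p\ne2$.

\subsection{The role of the assumptions}

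Uniform integrability of $\Theta$ cannot be dropped from Theorem \ref{t1}. A familiar example is $S=\mathbb N$, $U=\mathcal P$, with $\Theta$ the set of point masses and $d(P)=\var(P,\Theta)$. The test that accepts when all observations coincide has $\alpha=0$ and $\beta\le(1-\rho)^{n-1}$. Every partition has a cell containing two points, so \eqref{sep} fails for $\rho<1/2$.

Shrinking radii and convexity are needed as well.

\begin{thm}\label{t5}
Let $\Theta=\{P_0\}$ and $d(P)=\var(P,P_0)$.
\begin{itemize}
\item[i.] For each $0<\rho\le1/5$ there is a convex model $U\ni P_0$, dominated by $P_0$, with $\nu(\rho)<\infty$ and $\Lambda(1/5)=\infty$.
\item[ii.] There is a model $U$, dominated by $P_0$ and star-shaped about $P_0$, for which statement i of Theorem \ref{t1} holds and statement ii fails.
\end{itemize}
\end{thm}

\section{Proof of Theorem \ref{t1}}

Averaging a test over permutations of its arguments does not change its errors. We therefore take all tests symmetric.

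The quantity $T_M(P)$ is nonincreasing in $M$ and setwise lower semicontinuous in $P$, and $T_M(P)\le T_M(Q)+\var(P,Q)$. The measure $P\wedge M\mu$ has mass $1-T_M(P)$.

We start with two standard estimates. The second comes from Hoeffding's projection \cite{ho}.

\begin{lemma}\label{l1}
Let $Q\in\mathcal P$.
\begin{itemize}
\item[i.] If $g$ is bounded and measurable and $Qg=0$, then for every $R\in\mathcal P$
\begin{equation}\label{hel}
Rg\le2(Qg^2)^{1/2}h(Q,R)+\sup|g|\,h^2(Q,R).
\end{equation}
\item[ii.] Let $\phi$ be a symmetric test on $n$ observations, $0\le l<n$ and $R=R_1\otimes\dots\otimes R_l$ with $R_i\in\mathcal P$. The function
\[
\Delta(x;R_1,\dots,R_l)=(R\otimes\delta_x\otimes Q^{n-l-1})\phi-(R\otimes Q^{n-l})\phi
\]
has oscillation at most one, and
\[
Q\Delta=0,\qquad|\Delta|\le1,\qquad Q\Delta^2\le\frac1{4(n-l)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For densities $r,q$ of $R,Q$, write $r-q=2\sqrt q(\sqrt r-\sqrt q)+(\sqrt r-\sqrt q)^2$. The Cauchy--Schwarz inequality gives \eqref{hel}.

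In \emph{ii} only the last bound needs proof. Integrating the first $l$ arguments of $\phi$ against $R$ gives a symmetric function $F:S^{n-l}\to[0,1]$. In $\LL_2(Q^{n-l})$, the sum $\sum_i\Delta(x_i)$ is the orthogonal projection of $F-Q^{n-l}F$ onto sums of functions of one coordinate. Hence $(n-l)Q\Delta^2$ is at most the variance of $F$, which is at most $1/4$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{l2}
Let $U$ be convex, $Q\in\mathcal P$, $M\ge1$, $\eta>0$ and $0<\gamma\le1$. Suppose that a test $\psi$ on $N$ observations satisfies
\begin{equation}\label{gap}
P^N\psi\ge Q^N\psi+\gamma\qquad\text{whenever }P\in U,\ T_M(P)>\eta .
\end{equation}
Put $m=\lceil N^2/\gamma\rceil$. Then the set $G=\{P\in U:T_{mM}(P)>\eta\}$ is contained in a half-space $H$ with $h(Q,H)\ge\gamma/(8\sqrt N)$.
\end{lemma}

\begin{proof}
Put $h_0=\gamma/(8\sqrt N)$ and suppose that no such half-space exists. Then $G\neq\emptyset$. If $g$ has finitely many values and $Qg=0$, the half-space $\{R:Rg\ge\inf_{P\in G}Pg\}$ contains $G$. It therefore contains some $R$ with $h(Q,R)<h_0$. By \eqref{hel},
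\begin{equation}\label{inf}
\inf_{P\in G}Pg\le2(Qg^2)^{1/2}h_0+\sup|g|\,h_0^2 .
\end{equation}
By uniform approximation, \eqref{inf} holds for all bounded measurable $g$ with $Qg=0$.

We use the method of conditional expectations to find $P_1,\dots,P_m\in G$ whose average violates \eqref{gap}. Let $I$ run over the $N$-element subsets of $\{1,\dots,m\}$, and put
\[
\Psi(R_1,\dots,R_m)=\binom mN^{-1}\sum_I\Bigl(\bigotimes_{i\in I}R_i\Bigr)\psi .
\]
Given $P_1,\dots,P_{j-1}$, define
\begin{align*}
g_j(x)&=\Psi(P_1,\dots,P_{j-1},\delta_x,Q,\dots,Q)-\Psi(P_1,\dots,P_{j-1},Q,\dots,Q)\\
&=\binom mN^{-1}\sum_{I\ni j}\Delta\bigl(x;(P_i)_{i\in I,\,i<j}\bigr),
\end{align*}
where $\Delta$ is formed from $\psi$. By Lemma \ref{l1}, we have $Qg_j=0$, $|g_j|\le N/m$ and
\[
(Qg_j^2)^{1/2}\le\sigma_j:=\binom mN^{-1}\sum_{I\ni j}\frac1{2\sqrt{|I\cap[j,m]|}} .
\]
Changing the order of summation gives $\sum_j\sigma_j=\sum_{i=1}^N(2\sqrt i)^{-1}\le\sqrt N$. By \eqref{inf} we can choose $P_j\in G$ with
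\[
P_jg_j\le2\sigma_jh_0+\frac{Nh_0^2}m+\frac\gamma{8m}.
\]
The left sides telescope, so
\[
\Psi(P_1,\dots,P_m)-Q^N\psi\le\frac\gamma4+\frac{\gamma^2}{64}+\frac\gamma8<\frac\gamma2 .
\]

By convexity, $\bar P=m^{-1}\sum_jP_j$ belongs to $U$. A sample from $\bar P$ is obtained by drawing $N$ independent uniform indices and then one observation from each of the corresponding measures. Two indices coincide with probability at most $N^2/(2m)\le\gamma/2$. Given that they are distinct, the mean of $\psi$ is $\Psi(P_1,\dots,P_m)$. Hence $\bar P^N\psi<Q^N\psi+\gamma$, and \eqref{gap} forces $T_M(\bar P)\le\eta$.

On the other hand, there are sets $A_j$ with $P_j(A_j)-mM\mu(A_j)>\eta$. Their union $A$ satisfies
\[
\bar P(A)-M\mu(A)\ge\frac1m\sum_{j=1}^m\bigl(P_j(A_j)-mM\mu(A_j)\bigr)>\eta .
\]
This is a contradiction.
\end{proof}

The following is the approximation argument of Le Cam and Schwartz \cite{les}, with the truncation error retained.

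\begin{lemma}\label{l3}
For any test $\phi$ on $n$ observations, $M\ge1$ and $\eta>0$, there is a partition $\pi$ such that for all $P,Q\in\mathcal P$
\[
|P^n\phi-Q^n\phi|\le n|P-Q|_\pi+nT_M(P)+nT_M(Q)+\eta .
\]
\end{lemma}

\begin{proof}
Rectangles generate the product $\sigma$-field. So there are a partition $\pi$ and a function $\phi':S^n\to[0,1]$, constant on products of cells of $\pi$, with $\mu^n|\phi-\phi'|\le\eta/(2M^n)$. The positive measure $P^n-(P\wedge M\mu)^n$ has mass at most $nT_M(P)$. Hence $P^n|\phi-\phi'|\le nT_M(P)+\eta/2$, and likewise for $Q$. Finally, $|P^n\phi'-Q^n\phi'|\le n|P-Q|_\pi$.
\end{proof}

\noindent\emph{Statement i implies ii.} Fix $\rho>0$. By \emph{i}, there are a test $\phi$ on some number $n$ of observations and $\gamma>0$ such that
\begin{equation}\label{g1}
P^n\phi\ge Q^n\phi+\gamma,\qquad P\in V(\rho),\ Q\in\Theta .
\end{equation}
Put $\eta=\gamma/(8n)$ and choose $M$ with $T_M\le\eta$ on $\Theta$. If $T_M(P)>2\eta$, then $\var(P,\Theta)\ge\eta$. By D and a second application of \emph{i}, there are a test $\psi$ on $N$ observations and $0<\gamma'\le1$ such that
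\begin{equation}\label{g2}
P^N\psi\ge Q^N\psi+\gamma',\qquad P\in U,\ T_M(P)>2\eta,\ Q\in\Theta .
\end{equation}

By the Dunford--Pettis theorem, a uniformly integrable set of densities is relatively weakly compact in $\LL_1(\mu)$. So the setwise closure $\bar\Theta$ is compact. By lower semicontinuity it is also uniformly integrable. Lemma \ref{l3} then shows that $Q\mapsto Q^N\psi$ is continuous on $\bar\Theta$. Thus \eqref{g2} holds for all $Q\in\bar\Theta$.

Put $m=\lceil N^2/\gamma'\rceil$ and $G=\{P\in U:T_{mM}(P)>2\eta\}$. By Lemma \ref{l2}, each $Q\in\bar\Theta$ lies outside a half-space containing $G$. Hence there are a partition $\pi_Q$ and $c_Q>0$ with $|P-Q|_{\pi_Q}\ge2c_Q$ for all $P\in G$. Cover $\bar\Theta$ by finitely many of the open sets $\{Q':|Q'-Q|_{\pi_Q}<c_Q\}$. Let $\pi'$ be the common refinement of the corresponding partitions and $c'$ the least of the corresponding numbers $c_Q$. Then
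\[
|P-Q|_{\pi'}\ge c',\qquad P\in G,\ Q\in\Theta .
\]

Let $\pi''$ be given by Lemma \ref{l3} for $\phi$, $mM$ and $\eta$. For $P\in V(\rho)\setminus G$ and $Q\in\Theta$, inequality \eqref{g1} gives
\[
\gamma\le n|P-Q|_{\pi''}+3n\eta+\eta\le n|P-Q|_{\pi''}+\gamma/2 .
\]
So \eqref{sep} holds for the common refinement of $\pi'$ and $\pi''$, with $\delta=\min(c',\gamma/(2n))$.

\medskip
\noindent\emph{Statement ii implies iii.} If $\pi$ has $|\pi|$ cells, then $\mathbf E_P|\hat P_n-P|_\pi\le\sqrt{|\pi|/n}$ for every $P$. Under \eqref{sep}, the test in \emph{iii} with threshold $\delta/2$ therefore has both errors at most $2\delta^{-1}\sqrt{|\pi|/n}$. Take $\rho_n=1/k_n$, where the integers $k_n$ tend to infinity slowly enough.

Clearly \emph{iii} implies \emph{i}. \qed

\section{Proof of Theorem \ref{t2}}

Part \emph{i} is a special case of Theorem \ref{t1}, since $2\var(P,P_0)\le\|f\|_p$.

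\medskip
\noindent\emph{Part ii.} Suppose that $\bar U$ is compact. The open sets $\{f:|f|_\pi>\delta\}$ form a directed family covering the compact set $\{f\in\bar U:\|f\|_p\ge\rho\}$. One of them contains this set, which gives \eqref{pc}.

Conversely, assume \eqref{pc} for all $\rho$. By continuity it holds for $\bar U$ as well.

First, $\bar U$ is bounded. Take $\pi,\delta$ corresponding to $\rho=1/2$. If $f\in\bar U$ and $\|f\|_p\ge1$, then $f/\|f\|_p\in\bar U$, so $\delta\le|f|_\pi/\|f\|_p\le2/\|f\|_p$.

Next, $-\lambda\bar U\subset\bar U$ for some $\lambda>0$, by the usual convex series argument. Otherwise there are $f_k\in\bar U$ with $-4^{-k}f_k\notin\bar U$. The sum $f=\sum_{k\ge1}2^{-k}f_k$ and the functions $f-2^{-k}f_k$ lie in $\bar U$. Also $-tf\in\bar U$ for some $t>0$. Hence
\[
-\frac{t\,2^{-k}}{1+t}f_k=\frac1{1+t}(-tf)+\frac t{1+t}(f-2^{-k}f_k)\in\bar U .
\]
For large $k$ this contradicts the choice of $f_k$.

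Consequently $\frac\lambda{1+\lambda}(f-f')\in\bar U$ for all $f,f'\in\bar U$. (Differences are used in the same way for symmetric sets in \cite{er21}.) By \eqref{pc}, the inequality $|f-f'|_\pi<\delta$ implies $\|f-f'\|_p\le\rho(1+\lambda)/\lambda$. The seminorm $|\cdot|_\pi$ has finite rank and is bounded on $\bar U$, so $\bar U$ has a finite $\delta/2$-net for it. This is a $\rho(1+\lambda)/\lambda$-net in $\LL_p$. Since $\lambda$ does not depend on $\rho$, the set $\bar U$ is compact.

\medskip
\noindent\emph{Part iii.} Let $r_0,r_1,\dots$ be independent symmetric signs on $[0,1]$. Let $U$ consist of the finite sums
\[
f=\sum_{j\ge1}c_j\,\frac{r_0+r_j}2,\qquad\sum_jc_j^++\sum_j2^jc_j^-\le1 .
\]
This set is convex. Its elements have mean zero and satisfy $|f|\le1$. Zero is an internal point because the sums are finite. The functions $(r_0+r_j)/2\in U$ are at mutual $\LL_1$-distance $1/2$, so $U$ is relatively compact in no $\LL_p$.

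We have $c_j=2P_0(fr_j)$ and $\sum_jc_j=2P_0(fr_0)$. If $\pi$ is generated by $r_0,\dots,r_J$, then
\[
\|f\|_\infty\le\sum_j|c_j|=\sum_jc_j+2\sum_jc_j^-\le(4J+2)|f|_\pi+2^{1-J}.
\]
Taking $J$ large and then $\delta$ small gives \eqref{pc}. \qed

\section{Proof of Theorem \ref{t3}}

Janssen \cite{ja} showed that a goodness of fit test has substantial local power only in finitely many orthogonal directions. The next lemma is a finite-sample statement in a similar spirit. Its proof starts from the familiar device of replacing the observations one at a time.

\begin{lemma}\label{l4}
Let $\phi$ be a test on $n$ observations, $m\ge2$, $0<\lambda\le1$ and $\kappa\ge0$. Let $u_P$ denote the $P_0$-density of $P\wedge mP_0$. Suppose that each $P$ in a set $W\subset\mathcal P$ satisfies
\[
P^n\phi\ge P_0^n\phi+\frac12,\qquad T_m(P)\le\frac1{16n},\qquad P_0u_P^{1+\lambda}\le e^{\lambda\kappa}.
\]
Then $W$ is covered by $k$ half-spaces $H_i$ with
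\[
h(P_0,H_i)\ge\frac1{17\sqrt n},\qquad
\log k\le C\bigl(n\kappa+\lambda^{-1}\log2n+\log m\bigr),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Form $\Delta$ from $\phi$ and $Q=P_0$. For $y\in S^n$ put
\[
g_y(x)=\sum_{l=0}^{n-1}\Delta(x;\delta_{y_1},\dots,\delta_{y_l}).
\]
By Lemma \ref{l1}, the oscillation of $g_y$ is at most $n$, and
\begin{equation}\label{gy}
P_0g_y=0,\qquad|g_y|\le n,\qquad\|g_y\|_2\le\sqrt n .
\end{equation}
For every $R\in\mathcal P$, telescoping gives
\begin{equation}\label{tel}
\int Rg_y\,dR^n(y)=R^n\phi-P_0^n\phi .
\end{equation}

We first show that each $P\in W$ is detected by many of the functions $g_y$. Put $\tau=T_m(P)$ and let $\tilde P$ have the density $\tilde u=u_P/(1-\tau)$. Then $\var(P,\tilde P)\le\tau\le1/(16n)$ and $\|\tilde u\|_2^2\le2m$. In particular $\tilde P^n\phi-P_0^n\phi\ge7/16$.

Let $B=\{y:\tilde Pg_y\ge3/8\}$. By \eqref{gy} and \eqref{tel}, we have $7/16\le3/8+n\tilde P^n(B)$. Since $(1-\tau)^{-n}\le2$, H\"older's inequality gives
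\[
\frac1{16n}\le\tilde P^n(B)\le2\bigl(e^{n\kappa}P_0^n(B)\bigr)^{\lambda/(1+\lambda)} .
\]
Therefore
\begin{equation}\label{mass}
P_0^n(B)\ge b:=e^{-n\kappa}(32n)^{-2/\lambda}.
\end{equation}

We now select a few points $y$ that serve all $P\in W$ at once. The symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{lt} have the following standard consequence. Let $Z,Z_1,\dots,Z_k$ be i.i.d.\ vectors of norm at most $\sigma$ in a separable Hilbert space, and let $\chi$ be $\ell$-Lipschitz with $\chi(0)=0$. Then
\[
\mathbf E\sup_{\|v\|\le r}\Bigl|\frac1k\sum_{i=1}^k\chi(\langle v,Z_i\rangle)-\mathbf E\chi(\langle v,Z\rangle)\Bigr|\le\frac{4\ell r\sigma}{\sqrt k}.
\]
Take $Z=g_y$ with $y\sim P_0^n$. These vectors lie in a separable subspace of $\LL_2(P_0)$, because $\phi$ is measurable for the $n$-th power of a countably generated $\sigma$-field. Take also
\[
r=\sqrt{2m},\qquad\chi(t)=\min\{1,(8t-2)^+\},\qquad k=\lceil2049\,mn/b^2\rceil .
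\]
The right side is then $32\sqrt{2mn/k}<b$. Fix points $y^1,\dots,y^k$ for which the supremum is less than $b$.

For $P\in W$, inequality \eqref{mass} gives $\mathbf E\chi(\langle\tilde u,Z\rangle)\ge b$. So $\chi(\tilde Pg_{y^i})>0$, that is $\tilde Pg_{y^i}>1/4$, for some $i$. Then $Pg_{y^i}>1/4-n\tau\ge3/16$.

Choose functions $g_i'$ with finitely many values and $\sup|g_i'-g_{y^i}|\le1/32$. The half-spaces $H_i=\{R:Rg_i'\ge5/32\}$ cover $W$. For $R\in H_i$ and $h=h(P_0,R)$, inequalities \eqref{hel} and \eqref{gy} give
\[
1/8\le Rg_{y^i}\le2\sqrt n\,h+nh^2 .
\]
Hence $\sqrt n\,h\ge1/17$.
\end{proof}

We turn to the theorem. If a half-space excludes $P_0$ and contains $P_0+t(P-P_0)$ for some $0<t\le1$, then it contains $P$. It is therefore enough to cover
\[
V'=\{P\in U:\rho<d(P)\le2\rho\}.
\]
By the definition of $n$, there is a test $\phi$ with $P^n\phi\ge P_0^n\phi+1/2$ on $V'$.

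\medskip
\noindent\emph{Part i.} Since $T_1(P)=\var(P,P_0)$, Lemma \ref{l2} applies with $Q=P_0$, $M=1$, $\eta=1/(16n)$, $\gamma=1/2$ and $m=2N^2$. It gives a half-space $H_0$ with $h(P_0,H_0)\ge1/(16\sqrt N)$ such that $T_m(P)\le1/(16n)$ on $W=V'\setminus H_0$.

Put $\lambda=1/\log2m$. For $0\le u\le m$ we have $u^{1+\lambda}\le u+5(u-1)^+$, because the derivative of $u^{1+\lambda}-u$ on $[1,m]$ is at most $2e-1$. Thus, for $P\in W$,
\[
P_0u_P^{1+\lambda}\le1+5\var(P,P_0)\le e^{10\rho}.
\]
Lemma \ref{l4}, with $\kappa=10\rho\log2m$, covers $W$ by $k$ half-spaces, where
\[
\log k\le C(\rho n+\log2n)\log2N .
\]
After $H_0$ is added, the sum in \eqref{cov} is at most $e^{-t/(512N)}+ke^{-t/(578n)}$. This proves \eqref{tv}.

If $\nu(\rho)=O(\rho^{-a})$, then $N=O(n^a)=O(\rho^{-a^2})$. The other term in \eqref{tv} is $O(\rho^{1-2a}\log^2(1/\rho))$, and $2a-1<a^2$.

\medskip
\noindent\emph{Part ii.} We have $(1+x)^q\le1+qx+|x|^q$ for $x\ge-1$, as is seen by integrating $|(1+x)^{q-1}-1|\le|x|^{q-1}$. So, on $V'$,
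\[
P_0(1+f)^q\le1+4\rho^q\le5,\qquad T_m(P)=P_0(1+f-m)^+\le5m^{1-q}.
\]
Apply Lemma \ref{l4} to $W=V'$ with $\lambda=q-1$, $m=(80n)^{1/\lambda}$ and $\kappa=4\rho^q/\lambda$. Then $\log k\le C_p(\rho^qn+\log2n)$, and the sum in \eqref{cov} is at most $ke^{-t/(578n)}$. This proves \eqref{lp}. \qed

\section{Proof of Theorems \ref{t4} and \ref{t5}}

All the examples for total variation come from one construction. Each alternative has a small component that pairs of observations detect but half-spaces do not. This is an instance of the discontinuity of $P\mapsto P\otimes P$ mentioned in the Introduction.

For $k\ge1$ take numbers $\varepsilon_k,s_k>0$ and $z_k\ge0$ with $\varepsilon_k+s_k+z_k\le1$, and integers $D_k\ge1$, $b_k\ge2$. Put
\[
J_k=\{(k,i,v):1\le i\le D_k,\ 1\le v\le b_k\}.
\]
Let $S$ be a countable product of finite sets, together with an extra point $*$ of $P_0$-measure zero. Under $P_0$ the coordinates are independent. They consist of variables $\xi_{ki}$, $i\le D_k$, uniform on $\{1,\dots,b_k\}$, and symmetric signs $r_\theta$, $\theta\in\bigcup_kJ_k$. Set $r_\theta(*)=0$.

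For $\theta=(k,i,v)$ put $e_\theta=b_k\mathbf 1\{\xi_{ki}=v\}-1$ and
\[
P_\theta=(1-z_k+\varepsilon_kr_\theta+s_ke_\theta)P_0+z_k\delta_* .
\]
We also write $\varepsilon_\theta,s_\theta,z_\theta$ for $\varepsilon_k,s_k,z_k$. Let $U$ consist of the finite sums
\[
P_c=P_0+\sum_\theta c_\theta(P_\theta-P_0),\qquad c_\theta\ge0,\quad\sum_\theta c_\theta\le1 .
\]
Since $P_\theta r_\theta=\varepsilon_\theta$, the signs are orthonormal and $\|e_\theta\|_1\le2$, we have
\begin{equation}\label{dist}
\begin{gathered}
\var(P_\theta,P_0)\ge\varepsilon_\theta/2,\\
\var(P_c,P_0)\le\frac12\Bigl(\sum_\theta c_\theta^2\varepsilon_\theta^2\Bigr)^{1/2}+\sum_\theta c_\theta(s_\theta+z_\theta).
\end{gathered}
\end{equation}

For $\mathcal K\subset\mathbb N$, let $E_{\mathcal K}$ be the event that two of the $n$ observations share the value of some coordinate $\xi_{ki}$ with $k\in\mathcal K$. Put
\[
\omega^2=\omega^2(c,\mathcal K)=\sum_{k\in\mathcal K}\sum_{\theta\in J_k}c_\theta^2s_k^2 .
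\]

\begin{lemma}\label{l5}
\begin{itemize}
\item[i.] If a half-space $H$ contains a fraction $w>0$ of the measures $P_\theta$, $\theta\in J_k$, then $h^2(P_0,H)\le2z_k+(wD_k)^{-1/2}$.
\item[ii.] We have $P_0^n(E_{\mathcal K})\le n^2\sum_{k\in\mathcal K}D_k/b_k$. If $n\omega\ge80$, then $P_c^n(E_{\mathcal K})\ge3/4$.
\end{itemize}
\end{lemma}

\begin{proof}
The functions $\varepsilon_kr_\theta+s_ke_\theta$, $\theta\in J_k$, have nonpositive mutual inner products and squared norms at most $b_k$. The average $f$ of $wD_kb_k$ of them thus satisfies $\|f\|_2^2\le1/(wD_k)$. The corresponding average of the measures lies in $H$. Its squared Hellinger distance from $P_0$ is at most $2z_k+\|f\|_1$. This proves \emph{i}.

The first bound in \emph{ii} is the union bound. For the second, note that
\[
P_c\ge\sum_{\theta=(k,i,v)}c_\theta s_k\,P_0(\,\cdot\mid\xi_{ki}=v).
\]
So the observations can be generated with independent labels, the label $\theta=(k,i,v)$ having probability $c_\theta s_k$ and forcing $\xi_{ki}=v$. Some observations remain unlabelled. Let $Y$ count the pairs with the same label in $\bigcup_{k\in\mathcal K}J_k$. Since $n\ge80$, we have $\mathbf EY=\binom n2\omega^2\ge n^2\omega^2/4$. Disjoint pairs are independent, and three given observations share such a label with probability at most $\omega^3$. So the variance of $Y$ is at most $\mathbf EY+n^3\omega^3$. By Chebyshev's inequality,
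\[
\Pr(Y=0)\le4(n\omega)^{-2}+16(n\omega)^{-1}\le1/4 .\qedhere
\]
\end{proof}

\noindent\emph{Proof of Theorem \ref{t4} i.} Take $\varepsilon_k=4^{-k}$, $s_k=\varepsilon_k^a$, $z_k=s_k^a$, and integers
\[
D_k\ge z_k^{-2}e^{1/z_k},\qquad b_k\ge2^{k+2}D_k\bigl(81z_k^{-a/(a-1)}\bigr)^2 .
\]

To bound $\nu(\rho)$ for $\rho\le1$, put $\tau=\rho/3$, $n=\lceil80\tau^{-a}\rceil$ and $\mathcal K=\{k:z_k\le\tau^{a-1}\}$. Reject if $E_{\mathcal K}$ occurs or if some observation equals $*$. For $k\in\mathcal K$ we have $n\le81z_k^{-a/(a-1)}$, so the type I error is at most $1/4$.

The power at $P_c$ is at least $3/4$ if $\omega\ge\tau^a$ or if $P_c(*)=\sum c_\theta z_\theta\ge\tau^a$. Suppose that neither holds. Jensen's inequality, with the weights $c_\theta$ and $c_\theta^2$ respectively, gives
\[
\sum_\theta c_\theta s_\theta\le\Bigl(\sum_\theta c_\theta z_\theta\Bigr)^{1/a}<\tau,\qquad
\sum_{k\in\mathcal K}\sum_{\theta\in J_k}c_\theta^2\varepsilon_k^2\le\omega^{2/a}<\tau^2 .
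\]
Moreover,
\[
\sum_{k\notin\mathcal K}\sum_{\theta\in J_k}c_\theta\le\tau^{1-a}\sum_\theta c_\theta z_\theta<\tau .
\]
By \eqref{dist}, $\var(P_c,P_0)\le\tau/\sqrt2+2\tau<\rho$, so $P_c\notin V(\rho)$. Therefore $\nu(\rho)\le81(3/\rho)^a$.

To bound $\Lambda(\rho)$ for $\rho<1/8$, choose $k$ with $2\rho<\varepsilon_k\le8\rho$. Then $P_\theta\in V(\rho)$ for $\theta\in J_k$. Let $t\le1/(4z_k)$ and let half-spaces $H_j$ cover $V(\rho)$. Let $w_j$ be the fraction of the measures $P_\theta$, $\theta\in J_k$, lying in $H_j$. Then $\sum_jw_j\ge1$.

If some $w_j\ge e^{-1/z_k}$, Lemma \ref{l5} gives $h^2(P_0,H_j)\le3z_k$. The $j$-th term in \eqref{cov} is then at least $e^{-3/8}>1/2$. Otherwise every term with $w_j>0$ is at least $e^{-t}>w_j$, and the sum exceeds one. In both cases \eqref{cov} fails. Hence
\[
\Lambda(\rho)>\frac1{4z_k}\ge\frac14(8\rho)^{-a^2}.
\]
\qed

\medskip
\noindent\emph{Proof of Theorem \ref{t4} ii.} Write $a=2+1/(2s)$ with $0<s\le1$. Let $P_0$ be Lebesgue measure on $[0,1]$, and let $U$ consist of the mean zero functions with $|f(x)-f(y)|\le|x-y|^s$. Ingster \cite{in} proved that the $\LL_2$-rate of testing on this class is $n^{-2s/(4s+1)}$. Thus $\nu(\rho)=O(\rho^{-a})$.

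For small $\rho$, the set $V(\rho)$ contains the usual cube $\sum_{i=1}^D\theta_i\varphi_i$, $\theta\in\{-1,1\}^D$. Here $D\ge c\rho^{-1/s}$, and the $\varphi_i$ are disjointly supported translates of a mean zero bump with $\|\varphi_i\|_2^2=4\rho^2/D$.

Suppose that a half-space $H$ contains a fraction $w>0$ of the cube, and let $\bar\theta$ be the mean of the corresponding sign vectors. Jensen's inequality gives
\[
e^{|\bar\theta|^2}\le w^{-1}\prod_i\cosh\bar\theta_i\le w^{-1}e^{|\bar\theta|^2/2}.
\]
Hence $h^2(P_0,H)\le\|\sum_i\bar\theta_i\varphi_i\|_2^2\le8\rho^2D^{-1}\log(1/w)$. If $t\le D/(4\rho^2)$, the term of $H$ in \eqref{cov} is at least $w$, so the whole sum is at least one. Therefore $\Lambda(\rho)>D/(4\rho^2)\ge(c/4)\rho^{-(2a-2)}$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{t5}.} For \emph{i}, put $s=\rho/2$ and $n=\lceil20/s^2\rceil$. In the construction above take
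\[
\varepsilon_k=1/2,\quad s_k=s,\quad z_k=0,\quad D_k=k,\quad b_k=2^{k+2}n^2k,\quad\mathcal K=\mathbb N .
\]
If $P_c\in V(\rho)$, then \eqref{dist} gives $(\sum c_\theta^2)^{1/2}>4s$, so $n\omega\ge80$. By Lemma \ref{l5}, $\nu(\rho)\le n$.

All the measures $P_\theta$ lie in $V(1/5)$. If $l$ half-spaces cover them, one of these half-spaces contains a fraction at least $1/l$ of the $k$-th block for infinitely many $k$. By Lemma \ref{l5}, its distance from $P_0$ is zero. Hence $\Lambda(1/5)=\infty$.

For \emph{ii}, keep these measures with $s=1/10$, and replace $U$ by the union of the segments $[P_0,P_\theta]$. Still $\Lambda(1/5)=\infty$, so \eqref{sep} fails.

Fix $\rho'>0$. An alternative $P=P_0+c(P_\theta-P_0)$ in $V(\rho')$ has $c>\rho'$. Put $n'=\lceil80/(s\rho')\rceil$ and choose $k_0$ with $n'^2\sum_{k>k_0}D_k/b_k\le1/8$. On $n'$ observations, the event $E_{\{k>k_0\}}$ has probability at most $1/8$ under $P_0$. It has probability at least $3/4$ under the alternatives from the blocks $k>k_0$.

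Each remaining alternative satisfies $Pr_\theta>\rho'/2$ for one of finitely many $\theta$. For a large sample, a test based on the sample means of these signs has both errors at most $1/8$. Rejecting when either test rejects shows that $\nu(\rho')<\infty$. As $\rho'$ is arbitrary, the sets $V(\rho_n)$ are uniformly consistent when $\rho_n\to0$ slowly enough. \qed

\end{document}
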